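# Inertia, restarts and the convergence rate of proximal algorithms for maximally monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a maximally monotone operator with a zero in a real Hilbert space. With $N$ resolvent evaluations and a fixed step, the proximal algorithm guarantees a residual of order $N^{-1/2}$, whereas anchored methods reach $N^{-1}$. We study what is needed to pass from one rate to the other. We first prove that an inertial algorithm with nonnegative coefficients, started at rest, cannot improve the dimension-free bound of the proximal algorithm by more than an absolute factor. This holds for arbitrary steps, relaxations, memory and on-line rules, and covers the relaxed inertial proximal algorithm of Attouch and Cabot. By contrast, the proximal algorithm restarted at most $r$ times from adaptively selected averages has a residual $\mathcal O(N^{-1+2^{-(r+1)}})$, with a constant independent of $r$. One restart gives $N^{-3/4}$, two give $N^{-7/8}$, and about $\log_2\log_2N$ give $N^{-1}$. In infinite dimension, these exponents and this number of restarts are optimal among deterministic methods with bounded steps whose inertial runs are uniformly stable on planar rotations. The restart points and the output of these methods may be arbitrary.

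**Keywords** Maximally monotone operators · Inertial proximal method · Restart · Ergodic averages · Lower complexity bounds

**Mathematics Subject Classification** 47H05 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone with $\operatorname{zer}A\neq\emptyset$. For $\mu>0$ we write $J_{\mu A}=(I+\mu A)^{-1}$ and $A_\mu=\frac1\mu(I-J_{\mu A})$, see [5] for their standard properties. The quality of a point $x$ is measured by the *residual* $\|A_\mu(x)\|$, which is at most $\|a\|$ for every $a\in A(x)$. The letter $R$ denotes an upper bound for the distance from the initial point to $\operatorname{zer}A$.

Following [1,4], Attouch and Cabot [3] studied the algorithm

$$
\text{(RIPA)}\quad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})\\ x_{k+1}=(1-\rho_k)y_k+\rho_kJ_{\mu_kA}(y_k),\end{cases}
$$

where $\alpha_k\ge0$ and $\rho_k,\mu_k>0$. Their purpose was to carry Nesterov's acceleration over to monotone inclusions. They proved weak convergence of the iterates and of their averages under conditions on the parameters, and left the rate of convergence open.

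The benchmark is the proximal algorithm, $\alpha_k=0$ and $\rho_k=1$, for which Brézis and Lions [7] obtained

$$
\|A_{\mu_N}(y_N)\|\le R\Big(\sum_{k=1}^N\mu_k^2\Big)^{-1/2}.\tag{1}
$$

For a constant step, the order $N^{-1/2}$ is exact [12]. The order $N^{-1}$ is attained by Halpern's iteration [15,22], by Kim's method [14] and by related schemes [6,23], and it cannot be improved [18]. These methods rely on anchoring or correction terms at every iteration. For instance, Halpern's iteration for the reflected resolvent reads

$$
y_{k+1}=y_1-\frac{2\mu}{k+1}\sum_{i=1}^k i\,A_\mu(y_i),
$$

so each iteration takes back a part of all the earlier steps.

This raises two questions. Can an algorithm be accelerated by inertia alone, without ever taking a step back? If not, how many times must it step back?

### 1.1 Inertial runs and restarts

An *inertial run* is a finite sequence $(y_k)$, with steps $\mu_k>0$, such that

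$$
\text{(IR)}\quad\begin{cases}a_k=A_{\mu_k}(y_k)\\ y_{k+1}=y_k-\displaystyle\sum_{i=1}^kc_{k,i}\,a_i,\qquad c_{k,i}\ge0.\end{cases}
$$

We set $p_k=J_{\mu_kA}(y_k)=y_k-\mu_ka_k$, so that $a_k\in A(p_k)$. The steps and the coefficients may be chosen on-line.

Algorithm (RIPA) started at rest, that is with $x_1=x_0$, is an inertial run. Indeed,

$$
x_{k+1}-x_k=\alpha_k(x_k-x_{k-1})-\rho_k\mu_ka_k,\qquad y_{k+1}-y_k=\alpha_{k+1}(x_{k+1}-x_k)-\rho_k\mu_ka_k,
$$

and by induction both vectors are nonnegative combinations of $-a_1,\dots,-a_k$. No upper bound on $\alpha_k$ or $\rho_k$ is needed. The same argument covers multi-step inertia with nonnegative coefficients, and the heavy ball method applied to $A_{\mu_k}$.

Given $M\ge1$, a run is called *$M$-stable* if its steps and coefficients, applied to any of the operators $(u,v)\mapsto\omega(-v,u)$ on $\mathbb R^2$ with $\omega\in\mathbb R$, give $\|y_k\|\le M\|y_1\|$ for all $k$. The proximal algorithm is $1$-stable. Every prescribed choice of parameters covered by [3, Theorem 2.6] is $M$-stable for some $M$, see Sect. 3.1.

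A *method with $r$ restarts* performs at most $r+1$ consecutive inertial runs and returns a point $\hat x$. The first run starts from the given point $x_0$. All other choices are arbitrary deterministic functions of the resolvent values already computed. This applies to the steps, the coefficients, the restart times, the new starting points and the output. The method is $M$-stable if its runs always are.

### 1.2 Geometrical aspects

The following picture is informal. On a slow rotation, the residuals are almost tangent to a circle around the solution. Continuing along an older tangent leads outward, whereas averaging leads inward.

For a linear operator one averaging is enough, since $A$ maps the mean of $N$ proximal iterates to $(x_0-x_N)/(\mu N)$. For a nonlinear operator, the mean of points of the graph is only close to the graph, and a new run is needed to repair the defect. If the best block of length $h$ is selected in a run of length $N$, the remaining defect can be treated with blocks of length about $h^2/N$. Thus each restart squares the ratio $h/N$.

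### 1.3 Presentation of the results

The next statement summarizes Theorems 3.3, 2.4 and 4.1, in this order.

**Theorem 1.1** *There are absolute constants $c,C>0$ with the following properties.*

(i) *For every $\Theta>0$, there are a skew-adjoint linear operator on an infinite-dimensional Hilbert space and a point at distance $1$ from its unique zero, such that every inertial run from this point with $\sum_k\mu_k^2\le\Theta$ satisfies $\min_k\|a_k\|\ge c\,\Theta^{-1/2}$.*

(ii) *For all $N\ge1$, $r\ge0$ and $\mu>0$, there is a method with $r$ restarts, made of at most $N$ ordinary proximal steps of size $\mu$, such that for every maximally monotone $A$ with $\operatorname{dist}(x_0,\operatorname{zer}A)\le R$,*

$$
\|A_\mu(\hat x)\|\le1280\,\frac R\mu\,N^{-1+2^{-(r+1)}}.
$$

(iii) *Let $\mathcal H$ be infinite-dimensional, set $\Gamma=(2M)^{C(r+1)}$, and assume that $N^{2^{-(r+1)}}\ge\Gamma$. For every $M$-stable method with $r$ restarts, at most $N$ resolvent evaluations and steps $\mu_k\le\mu$, there is a maximally monotone $A$ with $\operatorname{dist}(x_0,\operatorname{zer}A)\le R$ and*

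$$
\|A_\mu(\hat x)\|\ge\frac1\Gamma\,\frac R\mu\,N^{-1+2^{-(r+1)}}.
$$

By (i), no tuning of (RIPA) started at rest improves the order of (1). By (ii) and (iii), the optimal rates of stable methods with bounded steps in infinite dimension are as follows.

| Restarts | $0$ | $1$ | $2$ | $r$ | $(1+o(1))\log_2\log_2N$ |
|---|---|---|---|---|---|
| Residual | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-7/8}$ | $N^{-1+2^{-(r+1)}}$ | $N^{-1}$ |

The harmful effect of positive momentum on rotating trajectories was observed in [10,20]. Golowich, Pattathil and Daskalakis [11] proved a lower bound of order $N^{-1/2}$ for explicit methods with finite memory and time-independent coefficients. In (i) the coefficients are restricted only by their sign.

Applegate, Hinder, Lu and Lubin [2] use restarts from averages to obtain linear convergence under a sharpness condition. No such condition appears in (ii). Monteiro and Svaiter [16] proved an ergodic rate $\mathcal O(1/N)$ in terms of an enlargement of $A$, using the transportation formula of [8]. We use the same formula, but obtain a small element of $A$ itself. Doubly exponential schedules with about $\log\log N$ stages are known in other settings, such as batched bandit problems [19].

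### 1.4 Organization of the paper

Section 2 analyzes the restarted proximal algorithm. Section 3 shows that an inertial run cannot suppress a whole band of low frequencies, and deduces (i). Section 4 combines this estimate with a nonlinear construction to prove (iii). Two facts from potential theory are stated in the appendix.

## 2 Convergence rate of the restarted proximal algorithm

### 2.1 Block averages and the algorithm

In this section a proximal sequence is indexed as follows:

$$
x_k=J_{\mu A}(x_{k-1}),\qquad a_k=\frac{x_{k-1}-x_k}{\mu}\in A(x_k),\qquad k\ge1.\tag{2}
$$

For a block $I$ of $h$ consecutive indices, set

$$
\bar x_I=\frac1h\sum_{i\in I}x_i,\qquad\bar a_I=\frac1h\sum_{i\in I}a_i,\qquad\eta_I=\frac1h\sum_{i\in I}\langle a_i-\bar a_I,x_i-\bar x_I\rangle.
$$

Given positive integers $h_j,n_j$ for $0\le j\le s$, the Proximal Algorithm with Restarts, (PAR) for short, does the following for $j=0,\dots,s$.

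1. Perform $n_jh_j$ iterations (2) from the current starting point, and divide them into $n_j$ consecutive blocks of length $h_j$.
2. If $j<s$, select a block $I$ that minimizes $\eta_I$, and restart from $\bar x_I$.
3. If $j=s$, return the last iterate $\hat x$ and the corresponding $\hat a\in A(\hat x)$.

The block quantities are computed from running sums, so only a fixed number of vectors is stored.

### 2.2 Estimates along one run

Replacing $A$ by $\mu A$, we take $\mu=1$ in the two lemmas and in the proofs of this section. The first lemma compares a proximal sequence with its own translates in time.

**Lemma 2.1** *Let $(x_k)$ satisfy (2), and suppose that $\|x_l-x_0\|\le h\varepsilon$ for $1\le l\le h$. Divide $\{1,\dots,nh\}$ into $n$ consecutive blocks of length $h$. Then*

(i) $\|\bar a_I\|\le\varepsilon$ *for every block $I$;*

(ii) $0\le\min_I\eta_I\le h\varepsilon^2/(2n)$;

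(iii) $\|a_{nh}\|^2\le(1+h/n)\,\varepsilon^2$.

*Proof* For $k,l\ge1$, the identity $x_{k-1}=x_k+a_k$ gives

$$
\|x_{k+l-1}-x_{k-1}\|^2-\|x_{k+l}-x_k\|^2=D_{k,l},
$$

where, by monotonicity,

$$
D_{k,l}:=2\langle a_{k+l}-a_k,x_{k+l}-x_k\rangle+\|a_{k+l}-a_k\|^2\ge0.
$$

Hence $k\mapsto\|x_{k+l}-x_k\|$ is nonincreasing, and $\sum_{k\ge1}D_{k,l}\le h^2\varepsilon^2$ for $l\le h$. If $I=\{k+1,\dots,k+h\}$, then $h\bar a_I=x_k-x_{k+h}$. This proves (i).

Set $v_I=\frac1h\sum_{i\in I}\|a_i-\bar a_I\|^2$. Summing over the pairs $i<i'$ in $I$, we have

$$
\eta_I=\frac1{h^2}\sum_{i<i'}\langle a_{i'}-a_i,x_{i'}-x_i\rangle\ge0,\qquad v_I=\frac1{h^2}\sum_{i<i'}\|a_{i'}-a_i\|^2.
$$

Since the blocks are disjoint,

$$
\sum_I(2\eta_I+v_I)\le\frac1{h^2}\sum_{l=1}^{h-1}\sum_{k\ge1}D_{k,l}\le h\varepsilon^2.
$$

This proves (ii), and gives a block with $v_I\le h\varepsilon^2/n$. The sequence $\|a_k\|=\|x_k-x_{k-1}\|$ is nonincreasing. For this block we therefore have

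$$
\|a_{nh}\|^2\le\frac1h\sum_{i\in I}\|a_i\|^2=\|\bar a_I\|^2+v_I,
$$

and (iii) follows. □

The second lemma shows that a run started from a good average moves slowly.

**Lemma 2.2** *Let $I$ be a block with $\|\bar a_I\|\le\varepsilon$ and $\eta_I\le\eta$. The proximal sequence $(x'_k)$ with $x'_0=\bar x_I$ satisfies*

$$
\|x'_k-x'_0\|\le k\varepsilon+\sqrt{2k\eta}\qquad\text{for every }k\ge0.
$$

*Proof* For $a\in A(p)$, averaging the inequalities $\langle a-a_i,p-x_i\rangle\ge0$ over $i\in I$ gives the transportation formula [8]

$$
\langle a-\bar a_I,p-\bar x_I\rangle\ge-\eta_I.
$$

Apply it with $p=x'_k$ and $a=x'_{k-1}-x'_k$, and put $d_k=\|x'_k-x'_0\|$. The Cauchy–Schwarz inequality yields

$$
d_k(d_k-d_{k-1}-\varepsilon)\le\eta.\tag{3}
$$

Suppose that the claim holds for $k-1$ and fails for $k$. Then $d_k>\sqrt{2k\eta}$, and

$$
d_k-d_{k-1}-\varepsilon>\sqrt{2\eta}\,(\sqrt k-\sqrt{k-1})\ge\frac{\sqrt{2\eta}}{2\sqrt k}.
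$$

The product of these inequalities contradicts (3). □

### 2.3 The rate of convergence

**Proposition 2.3** *With the convention $h_{s+1}=1$, the output of* (PAR) *satisfies*

$$
\|\hat a\|\le\frac{2R}{\mu h_0}\prod_{j=0}^s\left(1+\sqrt{\frac{h_j}{n_jh_{j+1}}}\right).
$$

*Proof* Define $\varepsilon_0=2R/h_0$ and $\varepsilon_{j+1}=\varepsilon_j\big(1+\sqrt{h_j/(n_jh_{j+1})}\big)$. We claim that run $j$ satisfies the hypothesis of Lemma 2.1 with $(h,\varepsilon)=(h_j,\varepsilon_j)$.

For $j=0$, the distance to a zero of $A$ is nonincreasing, so $\|x_l-x_0\|\le2R$. If the claim holds for some $j<s$, the selected block satisfies $\|\bar a_I\|\le\varepsilon_j$ and $2\eta_I\le h_j\varepsilon_j^2/n_j$. By Lemma 2.2, the displacement during the first $h_{j+1}$ steps of the next run is at most

$$
h_{j+1}\varepsilon_j+\varepsilon_j\sqrt{h_{j+1}h_j/n_j}=h_{j+1}\varepsilon_{j+1}.
$$

This proves the claim. Lemma 2.1 (iii) then gives $\|\hat a\|\le\varepsilon_s\sqrt{1+h_s/n_s}\le\varepsilon_{s+1}$. □

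For example, take $s=1$, $(h_0,n_0)=(m^3,m)$ and $(h_1,n_1)=(m^2,m^2)$. With one restart and $N=2m^4$ steps, we obtain $\|\hat a\|\le8R/(\mu m^3)$.

**Theorem 2.4** *Let $N\ge1$ and $r\ge0$ be integers. There are parameters, depending only on $N$ and $r$, for which* (PAR) *uses at most $N$ proximal steps and $r$ restarts, and*

$$
\|A_\mu(\hat x)\|\le\|\hat a\|\le1280\,\frac R\mu\,N^{-1+2^{-(r+1)}}.
$$

*In particular, for $N\ge2$ and $r=\lceil\log_2\log_2N\rceil$, we have $\|\hat a\|\le2560R/(\mu N)$.*

*Proof* Set

$$
\theta=N^{2^{-(r+1)}},\qquad\kappa_j=\frac N{128\cdot8^j\,\theta^{2^j}}.
$$

The sequence $(\kappa_j)$ is decreasing, $\kappa_{r+1}<1$, and $\kappa_j^2/(N\kappa_{j+1})=1/(16\cdot8^j)$. If $\kappa_0<1$, a single proximal step gives $\|\hat a\|\le R\le128R\theta/N$.

Otherwise, let $s\le r$ be the last index with $\kappa_s\ge1$. For $j\le s$, choose

$$
h_j=\lceil\kappa_j\rceil,\qquad n_j=\left\lfloor\frac N{2^{j+1}h_j}\right\rfloor.
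$$

Then $\sum_jn_jh_j\le N$. Since $h_j\le2\kappa_j$, we have $N/(2^{j+1}h_j)\ge1$, and hence $n_j\ge N/(2^{j+2}h_j)$. Moreover $h_{j+1}\ge\kappa_{j+1}$, also for $j=s$. Thus

$$
\frac{h_j}{n_jh_{j+1}}\le\frac{2^{j+4}\kappa_j^2}{N\kappa_{j+1}}=4^{-j}.
$$

As $\prod_{j\ge0}(1+2^{-j})<5$, Proposition 2.3 gives $\|\hat a\|\le10R/\kappa_0=1280R\theta/N$. In the last assertion, $\theta\le2$. □

**Remark 2.5** Every firmly nonexpansive map $T:\mathcal H\to\mathcal H$ is the resolvent of the maximally monotone operator $T^{-1}-I$. If $T$ has a fixed point, Theorem 2.4 therefore bounds $\|\hat x-T\hat x\|$. This applies to the Douglas–Rachford algorithm, and to ADMM in its Douglas–Rachford form [9].

## 3 Inertial runs without restart

### 3.1 Transfer functions

Given steps $\mu_1,\dots,\mu_n>0$ and coefficients $c_{k,i}\ge0$, define

$$
q_1=1,\qquad q_{k+1}(\lambda)=q_k(\lambda)-\sum_{i=1}^kc_{k,i}\frac{\lambda}{1+\mu_i\lambda}\,q_i(\lambda).\tag{4}
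$$

We call $q=q_{n+1}$ a *transfer function with steps $\mu_1,\dots,\mu_n$*. By induction, $q$ is bounded at infinity and $q(\lambda)\prod_i(1+\mu_i\lambda)$ is a polynomial.

If $A$ is multiplication by a complex number $\lambda$ with $\operatorname{Re}\lambda\ge0$, then (IR) gives

$$
y_k=q_k(\lambda)y_1,\qquad p_k=\tilde q_k(\lambda)y_1,\qquad\text{where }\tilde q_k(\lambda)=\frac{q_k(\lambda)}{1+\mu_k\lambda}.
$$

The function $\tilde q_k$ is itself a transfer function with steps $\mu_1,\dots,\mu_k$. To see this, take $c_{k,k}=\mu_k$ and $c_{k,i}=0$ for $i<k$ in (4).

A run is $M$-stable exactly when $|q_k|\le M$ on the imaginary axis for all $k$. In that case, the maximum principle gives $|\tilde q_k|\le M$ on the closed right half-plane.

Suppose that an infinite schedule of steps and coefficients is prescribed, and that $(y_k)$ is bounded for every starting point and every maximally monotone operator with a zero. The uniform boundedness principle, applied to multiplication by $\mathrm i\omega$ on $L^2(\mathbb R;\mathbb C)$, shows that the schedule is $M$-stable for some $M$. By [3, Theorem 2.6 (iii)], this holds for (RIPA) under the hypotheses of that theorem.

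### 3.2 A comparison inequality

The sign of the coefficients is used only in the next lemma. Its proof is a first-contact argument of Razumikhin type, see [13, Chapter 5]. Set

$$
S=\{w\in\mathbb C:\ \operatorname{Re}w\ge2,\ |\operatorname{Im}w|\le\tfrac1{10}\operatorname{Re}w\}.
$$

**Lemma 3.1** *Let $q$ be a transfer function with steps $\mu_i<1$, and put $\varphi(w)=q(-w)$. Then $\varphi(1)\ge1$. For every $w\in S$ different from the points $1/\mu_i$,*

$$
\log|\varphi(w)|\le(\operatorname{Re}w)\log\varphi(1)+3\sum_{i=1}^n|d_i|^2,\qquad\text{where }d_i=\frac{\mu_i(w-1)}{1-\mu_iw}.
$$

*Proof* Put $\varphi_k(w)=q_k(-w)$, so that

$$
\varphi_{k+1}(w)-\varphi_k(w)=\sum_{i\le k}c_{k,i}\frac w{1-\mu_iw}\varphi_i(w).\tag{5}
$$

The sequence $(\varphi_k(1))$ is nondecreasing and starts at $1$. Set $t_k=\log\varphi_k(1)$. If $t_{k+1}=t_k$, all the $c_{k,i}$ vanish and $\varphi_{k+1}=\varphi_k$. We can therefore define a piecewise affine function $Y$ by $Y(e^{t_k})=\varphi_k(w)$. Put $\psi(t)=e^{-t}Y(e^t)$ for $0\le t\le t_{n+1}$.

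The slope of $Y$ is the quotient of (5) at $w$ and at $1$. Since $(1-\mu_i)/(1-\mu_iw)=1+d_i$, we obtain $\psi(0)=1$ and

$$
\psi'(t)=-\psi(t)+w\sum_{i\le k}\beta_{k,i}(1+d_i)\psi(t_i)\qquad\text{for }t\in\,]t_k,t_{k+1}].\tag{6}
$$

Here $\beta_{k,i}\ge0$ and $\sum_i\beta_{k,i}=1$. All derivatives in this proof are left derivatives.

Write $\sigma=\operatorname{Re}w$, so that $\sigma-1\ge\sigma/2$ and $|w|^2\le1.01\,\sigma^2$. Consider the left-continuous function

$$
\chi(t)=\sum_{i:\,t_i<t}\Big(|w||d_i|-\frac{\sigma(\sigma-1)}2(t-t_i)\Big)_+.
$$

Its integral over $[0,+\infty[$ is $\frac{|w|^2}{\sigma(\sigma-1)}\sum_i|d_i|^2\le3\sum_i|d_i|^2$. Given $\epsilon>0$, set

$$
b(t)=\exp\Big(\epsilon+(\sigma-1+\epsilon)t+\int_0^t\chi\Big),\qquad\varrho_i(t)=\frac{b(t_i)}{b(t)}.
$$

For $t_i<t$ we have $1/\varrho_i(t)-1\ge(\sigma-1)(t-t_i)$, and therefore

$$
|w||d_i|\,\varrho_i(t)\le\chi(t)+\frac\sigma2\big(1-\varrho_i(t)\big).\tag{7}
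$$

We claim that $|\psi|<b$. Otherwise, let $t^*>0$ be the first point of equality. On $]0,t^*]$, relations (6) and (7) give

$$
|\psi'|\le\big(1+|w|+\tfrac\sigma2+\chi\big)b\le5b'.
$$

For $t_i<t^*$, put $\zeta_i=\psi(t_i)/\psi(t^*)$ and $\varrho_i=\varrho_i(t^*)$. Then $|\zeta_i|\le\varrho_i$. Integrating the last inequality, we also find $|\operatorname{Im}\zeta_i|\le|1-\zeta_i|\le5(1-\varrho_i)$. Using (7) again,

$$
\operatorname{Re}\big(w(1+d_i)\zeta_i\big)\le\sigma\varrho_i+\frac\sigma{10}\cdot5(1-\varrho_i)+\chi(t^*)+\frac\sigma2(1-\varrho_i)=\sigma+\chi(t^*).
$$

By (6), it follows that

$$
(\log|\psi|)'(t^*)\le\sigma-1+\chi(t^*)<(\log b)'(t^*).
$$

This is impossible at a first point of contact, and the claim is proved. Since $\varphi(w)=e^{t_{n+1}}\psi(t_{n+1})$, the lemma follows by letting $\epsilon\to0$. □

### 3.3 Persistence of low frequencies

We write $\log^\pm t=\max(\pm\log t,0)$.

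**Proposition 3.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $q$ be a transfer function with steps $\mu_i$. Suppose that $\xi>0$ and $\delta\in[0,\xi]$ satisfy*

$$
\xi^2\sum_i\mu_i^2\le\frac1{400},\qquad\delta\sum_i\mu_i\le1.
$$

*Then*

$$
\frac1\xi\int_\xi^{2\xi}\log^-|q(\delta+\mathrm i\omega)|\,d\omega\le C_0(1+m),
$$

*where*

$$
m=\frac1\pi\int_{\mathbb R}\log^+|q(\delta+\mathrm i\omega)|\,\frac{\xi+\delta}{(\xi+\delta)^2+\omega^2}\,d\omega.
$$

*Proof* The function $q(\xi\,\cdot)$ is a transfer function with steps $\xi\mu_i$. We may thus assume that $\xi=1$, so that $\delta\le1$ and $\mu_i\le1/20$.

Put $\varphi(w)=q(-w)$, $\tau=\log\varphi(1)\ge0$ and $\Pi=\{\operatorname{Re}w>-\delta\}$. Let $P\ge0$ be the Poisson integral in $\Pi$ of the bounded continuous function $\log^+|\varphi|$ on $\partial\Pi$. Then $P(1)=m$. Define

$$
u(w)=\log|\varphi(w)|-P(w)-\tau(\operatorname{Re}w+\delta).
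$$

This function is subharmonic in $\Pi$ away from the points $1/\mu_i\ge20$, and it equals $-\log^-|\varphi|$ on $\partial\Pi$.

*Step 1: a lower bound at one point.* The function

$$
\varphi(w)\prod_i\frac{1-\mu_iw}{1+\mu_i(w+2\delta)}
$$

is bounded and holomorphic in $\Pi$, and has modulus $|\varphi|$ on $\partial\Pi$. By Lemma A.1, the logarithm of its modulus is at most $P$. At $w=1$ this gives

$$
\tau\le m+\sum_i\log\frac{1+3\mu_i}{1-\mu_i}\le m+5\sum_i\mu_i.
$$

Hence

$$
u(1)=-m-\tau\delta\ge-2m-5.\tag{8}
$$

*Step 2: an upper bound on $\partial S$.* Suppose that $w\in\partial S$, or that $w\in S$ and $|w|\le10$. Then $|1-\mu_iw|\ge1/11$. This is clear for $|w|\le10$. On the two boundary rays, it holds because the lines through $0$ of slope $\pm1/10$ are at distance $1/\sqrt{101}$ from $1$. Since $|w-1|\le|w|$ on $S$, Lemma 3.1 gives

$$
u(w)\le363\,|w|^2\sum_i\mu_i^2\le|w|^2.\tag{9}
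$$

*Step 3: an upper bound outside $S$.* Let $\Omega=\Pi\setminus S$. Write $z=w+\delta=x+\mathrm iy$, and define, with the principal square root,

$$
V(w)=\operatorname{Re}\big(z\sqrt{25-z^2}\big).
$$

The cut $z\in[5,+\infty[$ corresponds to interior points of $S$, so $V$ is harmonic near $\overline\Omega$. Write the square root as $\alpha-\mathrm i\beta$ with $\alpha>0$. Then

$$
\alpha\beta=xy,\qquad2\alpha^2=|25-z^2|+25-x^2+y^2.
$$

Consequently $V=x\alpha+y\beta\ge x\alpha\ge0$, and $\alpha^2\ge\max(y^2,25-x^2)$.

On the vertical side of $S$ we have $2\le x\le3$, hence $V\ge8\ge|w|^2$. On the two rays, $V\ge x|y|\ge|w|^2/11$. By (9), and since $u\le0$ on $\partial\Pi$, we have $u\le11V$ on $\partial\Omega$. The function $u-11V$ is subharmonic and bounded above in $\Omega$. Lemma A.1 gives $u\le11V$ in $\Omega$.

*Step 4: conclusion.* Let $\Delta=\{w\in\Pi:|w+\delta|<4\}$. On $\Delta\cap\Omega$ we have $u\le44\sqrt{41}<300$. On $\Delta\cap S$, inequality (9) gives $u\le25$. Thus $300-u$ is nonnegative and superharmonic in $\Delta$. Lemma A.2 and (8) yield

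$$
\frac1{50}\int_1^2\log^-|q(\delta+\mathrm i\omega)|\,d\omega\le300-u(1)\le305+2m.\qquad\square
$$

### 3.4 Inertia does not improve the Brézis–Lions bound

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. For every $\Theta>0$, there are a separable real Hilbert space, a skew-adjoint linear operator $A$ with $\operatorname{zer}A=\{0\}$, and a unit vector $y_1$, such that every inertial run from $y_1$ with $\sum_k\mu_k^2\le\Theta$ satisfies*

$$
\|a_k\|\ge c\,\Theta^{-1/2}\qquad\text{for every }k.
$$

No stability is assumed, and the coefficients may be chosen with full knowledge of $A$.

*Proof* Let $\xi=1/(20\sqrt\Theta)$ and $d\nu=\frac{\xi\,d\omega}{\pi(\xi^2+\omega^2)}$. Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. Take $(Af)(\omega)=\mathrm i\omega f(\omega)$ on its natural domain, and $y_1=1$. Then $a_k(\omega)=\mathrm i\omega\,\tilde q_k(\mathrm i\omega)$.

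We may suppose that $\|a_k\|\le\xi$. Apply Proposition 3.2 to $\tilde q_k$ with $\delta=0$. We have

$$
m\le\int\log^+\frac{|a_k(\omega)|}\xi\,d\nu+\int\log^+\frac\xi{|\omega|}\,d\nu\le1+\frac2\pi<2.
$$

The mean of $\log|\tilde q_k(\mathrm i\omega)|$ over $[\xi,2\xi]$ is therefore at least $-3C_0$. On this interval the density of $\nu$ is at least $1/(5\pi\xi)$. By Jensen's inequality,

$$
\|a_k\|^2\ge\frac{\xi^2}{5\pi}\cdot\frac1\xi\int_\xi^{2\xi}|\tilde q_k(\mathrm i\omega)|^2\,d\omega\ge\frac{e^{-6C_0}}{5\pi}\,\xi^2.\qquad\square
$$

**Remark 3.4** The theorem covers the large steps $\mu_k$ of order $k^2$ used in [3,4]. For any prescribed steps, the proximal algorithm has a worst-case residual at least as good as that of (RIPA) started at rest, up to an absolute factor.

**Remark 3.5** The obstruction also occurs in convex feasibility. Fix $\mu>0$. In the space above, consider the subspace of real-valued functions and its image under multiplication by $e^{-\mathrm i\arctan(\mu\omega)}$. Reflection in the first, followed by reflection in the second, is multiplication by $(1-\mathrm i\mu\omega)/(1+\mathrm i\mu\omega)$. The corresponding Douglas–Rachford operator is thus $J_{\mu A}$. Inertial runs of the Douglas–Rachford algorithm therefore cannot beat the order $N^{-1/2}$, even for two subspaces.

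## 4 Optimality of the exponents

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ be infinite-dimensional, $x_0\in\mathcal H$, $R,\mu>0$ and $M\ge1$. Suppose that the integers $N\ge1$ and $r\ge0$ satisfy*

$$
\theta:=N^{2^{-(r+1)}}\ge\Gamma:=(2M)^{C(r+1)}.
$$

*For every $M$-stable method with $r$ restarts, at most $N$ resolvent evaluations and steps $\mu_k\le\mu$, there is a maximally monotone operator $A$ on $\mathcal H$ such that*

$$
\operatorname{dist}(x_0,\operatorname{zer}A)\le R\qquad\text{and}\qquad\|A_\mu(\hat x)\|\ge\frac{R\,\theta}{\Gamma\mu N}.
$$

By translation and scaling, we assume that $x_0=0$ and $R=\mu=1$. The operator will consist of $r+2$ transport equations. The boundary value of each one is switched on only when the preceding ones are nearly solved.

### 4.1 Construction of the operator

With $C_0$ from Proposition 3.2, set

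$$
B=C_0(1+\log M),\qquad L=(r+1)(2B+1),\qquad\Lambda=6e^L,\qquad K=(r+1)\Lambda^2.
$$

Choose the absolute constant $C$ so that $K\Lambda\le\Gamma$ for all $r$ and $M$. In particular $\theta\ge K$. For $0\le j\le r+1$, put

$$
\delta=\frac1N,\qquad\xi_j=\frac{\theta^{2^j}}{KN},\qquad\varepsilon=\xi_0,\qquad\gamma_j=\frac\varepsilon{\sqrt{\xi_j}}.
$$

These numbers satisfy

$$
\delta\le\xi_0\le\dots\le\xi_r=\frac1{K\sqrt N}\le\xi_{r+1}=\frac1K,\qquad\xi_{j+1}=KN\xi_j^2.\tag{10}
$$

Let $X=L^2(0,+\infty;\mathbb R)$ and $\mathcal Ff(\omega)=\int_0^\infty f(t)e^{-\mathrm i\omega t}dt$. By Plancherel's theorem, $\int_0^\infty|\mathcal Ff|^2=\pi\|f\|^2$. We write $f=(f^0,\dots,f^{r+1})$ for the elements of $X^{r+2}$. Define $z\in X^{r+2}$ by

$$
z^0(t)=\gamma_0e^{-\xi_0t},\qquad z^j(t)=\gamma_je^{-\delta t}\quad(1\le j\le r+1).
$$

By (10),

$$
\|z\|^2=\frac12+\sum_{j=1}^{r+1}\frac{N\varepsilon^2}{2\xi_j}\le\frac12+\frac{r+1}{2K}\le1.\tag{11}
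$$

For $0\le j\le r$, we measure the error of component $j$ in the band $[\xi_j,2\xi_j]$ by

$$
E_j(f)=\frac1{\xi_j}\int_{\xi_j}^{2\xi_j}\log^+\Big(\frac{3e^L\xi_j}{\gamma_j}\big|\mathcal F(f^j-z^j)(\omega)\big|\Big)\,d\omega.
$$

On this band $|\mathcal Fz^j|\ge\gamma_j/(3\xi_j)$, so that

$$
f^j=0\ \Longrightarrow\ E_j(f)\ge L.\tag{12}
$$

The function $\log^+$ is $1$-Lipschitz, and $3\sqrt\pi<6$. The Cauchy–Schwarz inequality therefore gives

$$
|E_j(f)-E_j(\tilde f)|\le\frac{\Lambda\xi_j}\varepsilon\|f^j-\tilde f^j\|.\tag{13}
$$

For $0\le j\le r$, put $\Phi_j=\max_{i\le j}E_i$ and $L_j=2+(r-j)(2B+1)$. Define the boundary values

$$
g_0(f)=\gamma_0,\qquad g_{j+1}(f)=\gamma_{j+1}\min\big\{1,(L_j-\Phi_j(f))_+\big\}.
$$

We say that component $j$ is *open* at $f$ if $g_j(f)=\gamma_j$, and *closed* if $g_j(f)=0$. Component $0$ is always open. Component $j+1$ is open when $\Phi_j(f)\le L_j-1$, and closed when $\Phi_j(f)\ge L_j$.

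Finally, define $\mathcal A$ on $X^{r+2}$ by

$$
(\mathcal Af)^j=(f^j-z^j)'+\delta(f^j-z^j),
$$

$$
\operatorname{dom}\mathcal A=\{f:\ f^j\in H^1(0,+\infty)\text{ and }f^j(0)=g_j(f)\text{ for all }j\}.
$$

For $j\ge1$, the formula reduces to $(\mathcal Af)^j=(f^j)'+\delta f^j$. If $f\in\operatorname{dom}\mathcal A$ and component $j$ is open at $f$, then $f^j-z^j$ vanishes at $0$, and

$$
\mathcal F\big((\mathcal Af)^j\big)(\omega)=(\delta+\mathrm i\omega)\,\mathcal F(f^j-z^j)(\omega).\tag{14}
$$

**Lemma 4.2** *The operator $\mathcal A$ is maximally monotone, and $\mathcal Az=0$. For every $\lambda>0$, the components $0,\dots,j$ of $J_{\lambda\mathcal A}(y)$ depend only on $\lambda$ and $y^0,\dots,y^j$.*

*Proof* By (10) and (13), the function $g_{j+1}$ is Lipschitz with constant

$$
\frac{\gamma_{j+1}\Lambda\xi_j}\varepsilon=\frac\Lambda{\sqrt{KN}}=\sqrt{\frac\delta{r+1}}.
$$

For $f,\tilde f\in\operatorname{dom}\mathcal A$, integration by parts gives

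$$
\langle\mathcal Af-\mathcal A\tilde f,f-\tilde f\rangle=\delta\|f-\tilde f\|^2-\frac12\sum_{j=1}^{r+1}|g_j(f)-g_j(\tilde f)|^2\ge\frac\delta2\|f-\tilde f\|^2.
$$

The equation $f+\lambda\mathcal Af=y$ can be solved one component at a time. Once $f^0,\dots,f^{j-1}$ are known, so is $g_j(f)$. The equation for $f^j$ then prescribes $f^j(0)$ and the function $\lambda(f^j)'+(1+\lambda\delta)f^j\in X$. It has a unique solution in $H^1(0,+\infty)$. This proves the last assertion, and maximality follows from Minty's theorem.

Finally, $\Phi_j(z)=0\le L_j-1$ for all $j\le r$. Thus every component is open at $z$, so $z\in\operatorname{dom}\mathcal A$ and $\mathcal Az=0$. □

### 4.2 Each run reaches at most one new component

**Lemma 4.3** *Let $0\le m\le r$. Consider an $M$-stable inertial run for $\mathcal A$, of length at most $N$ and with steps $\mu_k\le1$. If $y_1^j=0$ for all $j\ge m$, then $a_k^j=0$ for all $j>m$ and all $k$.*

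*Proof* We first prove the following implication for $j\le r$:

$$
\text{component }j\text{ is open at every }p_k\ \Longrightarrow\ |E_j(p_k)-E_j(y_1)|\le B\ \text{ for every }k.\tag{15}
$$

Under this hypothesis, (14) and an induction on $k$ give

$$
\mathcal F(p_k^j-z^j)(\omega)=\tilde q_k(\delta+\mathrm i\omega)\,\mathcal F(y_1^j-z^j)(\omega).
$$

Stability gives $\log^+|\tilde q_k(\delta+\mathrm i\omega)|\le\log M\le B$. By (10) and $K\ge20$, Proposition 3.2 applies with $\xi=\xi_j$. It shows that the mean of $\log^-|\tilde q_k(\delta+\mathrm i\omega)|$ over $[\xi_j,2\xi_j]$ is at most $B$. Now (15) follows from

$$
\log^+t-\log^-v\le\log^+(tv)\le\log^+t+\log^+v.
$$

By (12), we have $E_m(y_1)\ge L\ge L_m+B$. Let $i\le m$ be the least index with $E_i(y_1)\ge L_m+B$. We claim that components $0,\dots,i$ are open at every $p_k$.

This is true for component $0$. Suppose that it holds for components $0,\dots,l$, where $l<i$. By (15) and the minimality of $i$,

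$$
\Phi_l(p_k)\le L_m+2B=L_{m-1}-1\le L_l-1.
$$

So component $l+1$ is open at every $p_k$, which proves the claim.

Applying (15) to component $i$, we obtain $E_i(p_k)\ge L_m$. For $m\le j\le r$, it follows that $\Phi_j(p_k)\ge L_m\ge L_j$. Hence all components $j>m$ are closed at every $p_k$. For such a component, $y_k^j=0$ implies $p_k^j=a_k^j=0$. The conclusion follows from (IR) by induction on $k$. □

**Lemma 4.4** *If $y\in X^{r+2}$ and $y^{r+1}=0$, then $\|\mathcal A_1(y)\|\ge\varepsilon/\Lambda$.*

*Proof* Put $p=J_{\mathcal A}(y)$ and $a=y-p=\mathcal Ap$.

Suppose first that $E_i(p)\ge1$ for some $i\le r$, and take the least such $i$. Since all the $L_j$ are at least $2$, component $i$ is open at $p$. Using $\log^+t\le t$ and (14), we find

$$
1\le E_i(p)\le\frac{3e^L}{\gamma_i\xi_i}\int_{\xi_i}^{2\xi_i}|\mathcal Fa^i|\le\frac\Lambda\varepsilon\|a^i\|.
$$

Otherwise $\Phi_r(p)<1=L_r-1$, so component $r+1$ is open at $p$. Since $y^{r+1}=0$, we get

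$$
-a^{r+1}(t)=p^{r+1}(t)=\gamma_{r+1}e^{-(1+\delta)t}.
$$

Hence $\|a\|\ge\gamma_{r+1}/2\ge\varepsilon/2\ge\varepsilon/\Lambda$. □

### 4.3 Proof of Theorem 4.1

It remains to place each new component where the method has not yet looked. We use the resisting oracle technique of Nemirovski and Yudin [17].

Given linear isometries $U_0,\dots,U_{r+1}:X\to\mathcal H$ with mutually orthogonal ranges, set

$$
Uf=\sum_jU_jf^j,\qquad A=U\mathcal AU^*.
$$

The operator $A$ is the direct sum of a copy of $\mathcal A$ and a zero operator. It is therefore maximally monotone. It vanishes at $Uz$, and $\|Uz\|\le1$ by (11). Moreover $A_\lambda=U\mathcal A_\lambda U^*$ for all $\lambda>0$. Thus $U^*$ maps an inertial run for $A$ to an inertial run for $\mathcal A$ with the same steps and coefficients.

Number the runs from $0$. We choose the isometries successively, always leaving an infinite-dimensional orthogonal complement. At stage $m$, the isometries $U_j$ with $j<m$ and the points $b_0=0,b_1,\dots,b_m$ are fixed. Call $U$ *admissible* if it extends these choices and the ranges of $U_m,\dots,U_{r+1}$ are orthogonal to $b_0,\dots,b_m$. The induction hypothesis is that the first $m$ runs are the same for all admissible $U$, and that run $m$ starts from $b_m$. It holds for $m=0$.

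Fix $U_m$ with range orthogonal to the earlier ranges and to $b_0,\dots,b_m$. For every admissible $U$ containing this choice, Lemma 4.3 applies to run $m$. The residuals of this run therefore lie in the sum of the ranges of $U_0,\dots,U_m$. By Lemma 4.2, each residual $a_k$ is determined by $\mu_k$ and $U_0^*y_k,\dots,U_m^*y_k$.

Since the method is deterministic, an induction on $k$ shows that run $m$ does not depend on $U_{m+1},\dots,U_{r+1}$. Neither does the next point $b_{m+1}$, which is a new starting point or the output. This completes the induction step.

After at most $r+1$ stages, the output $\hat x$ is fixed. Choose the remaining isometries, which include $U_{r+1}$, with ranges orthogonal to $\hat x$ and to all the starting points. By Lemma 4.4,

$$
\|A_1(\hat x)\|=\|\mathcal A_1(U^*\hat x)\|\ge\frac\varepsilon\Lambda=\frac\theta{K\Lambda N}\ge\frac\theta{\Gamma N}.\qquad\square
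$$

### 4.4 The number of restarts needed for full acceleration

**Corollary 4.5** *Let $\mathcal H$ be infinite-dimensional, and fix $M\ge1$ and $D\ge2560$. Let $r(N)$ be the least $r$ for which some $M$-stable method with $r$ restarts, at most $N$ evaluations and steps at most $\mu$ guarantees $\|A_\mu(\hat x)\|\le DR/(\mu N)$ for every maximally monotone $A$ with $\operatorname{dist}(x_0,\operatorname{zer}A)\le R$. Then, as $N\to+\infty$,*

$$
\log_2\log_2N-\log_2\log_2\log_2N-\mathcal O(1)\le r(N)\le\lceil\log_2\log_2N\rceil.
$$

*Proof* The upper bound is Theorem 2.4. For $r=r(N)$, Theorem 4.1 shows that either $\theta<\Gamma$ or $\theta\le D\Gamma$. In both cases, taking logarithms gives

$$
\log_2N\le C'(r+1)2^{r+1},
$$

where $C'$ depends only on $M$ and $D$. Bounding the factor $r+1$ by the upper estimate gives the result. □

## 5 Conclusion, perspective

For general maximally monotone operators, nonnegative inertia does not improve the worst-case order of the proximal algorithm. The ergodic averages, also studied in [3], do improve it when they are used as restart points. Within the class of Theorem 4.1, each restart halves the gap between the optimal exponent and $1$. This hierarchy is a nonlinear effect, since one averaging suffices for linear operators.

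The constants have not been optimized. When a correction is allowed at every iteration, the methods of [14,15] have a much smaller constant than (PAR). Theorem 4.1 assumes that the method is deterministic and that its runs are stable, and we do not know whether these assumptions can be removed. It would also be useful to have a version of (PAR) that does not require $N$ in advance.

## Appendix A. Some auxiliary results

The first statement is a case of the extended maximum principle [21, Theorem 3.6.9].

**Lemma A.1** *Let $\Omega$ be an open subset of a half-plane, and let $u$ be subharmonic and bounded above in $\Omega$. If $\limsup u\le0$ at every finite boundary point, then $u\le0$ in $\Omega$.*

**Lemma A.2** *Let $v$ be superharmonic in the half-disc $\{\operatorname{Re}z>0,\ |z|<4\}$, and continuous on its closure with values in $[0,+\infty]$. For every $x\in[1,2]$,*

$$
v(x)\ge\frac1{50}\int_1^2v(-\mathrm i\omega)\,d\omega.
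$$

*Proof* The value $v(x)$ is at least the integral of $v$ against the harmonic measure at $x$. By reflection in the circle $|z|=4$, the density of this measure at the point $-\mathrm i\omega$ of the diameter is

$$
\frac1\pi\left(\frac x{x^2+\omega^2}-\frac{16x}{256+x^2\omega^2}\right).
$$

For $x,\omega\in[1,2]$, this is at least $\frac1\pi\big(\frac15-\frac18\big)>\frac1{50}$. □
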